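\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\w}{\mathbf w}
\newcommand{\Poly}[1]{P^{(\mathrm{#1})}}
\newcommand{\A}[1]{\cA^{(\mathrm{#1})}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Vertex bounds for the THMC polytope]{Vertex bounds for the polytope of the $S$-state toric homogeneous Markov chain model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the vertices of the polytope of the toric homogeneous Markov chain model on $S$ states and words of length $T$, with or without initial parameters and with or without self-loops. Their number is known to be bounded independently of $T$, and a bound of Kuo gives $S^{(1+o(1))S^2}$. For $S\ge3$ and $T\ge 2S$ we determine it up to a factor polynomial in $S$. It equals
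\[
S!\,\mu^S\,S^{\log_2\log_2S+O(1)}
\]
uniformly in $T$, where $\mu\approx3.1479$ is the real root of $\mu^3-4\mu^2+3\mu-1$. The upper bound holds for every $T\ge2$. The same estimates hold for the number of Viterbi sequences of a Markov chain on $S$ states.
\end{abstract}

\keywords{Time homogeneous Markov chains, polytopes, state graphs, Viterbi sequences}

\maketitle

\section{Introduction}

Let $\w=s_1\cdots s_T$ be a word of length $T\ge 2$ on the states $[S]=\{1,\dots,S\}$. The \emph{toric homogeneous Markov chain} (THMC) model gives $\w$ the probability
\begin{equation}\label{thmc}
p(\w)=c\,\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
where the $\gamma_i$ are the initial parameters, the $\beta_{ij}$ are the transition parameters, and $c$ normalizes the total mass. Following Haws, Mart\'in del Campo and Yoshida \cite{HMY}, we distinguish four versions:
\begin{enumerate}[\bf (a):]
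\item the full model \eqref{thmc};
\item the model with $\gamma_1=\dots=\gamma_S$ (no initial parameters);
\item the model with $\beta_{ii}=0$ for all $i$ (no self-loops);
\item the model with both restrictions.
\end{enumerate}
Each has a design matrix, and the convex hull of its columns is the \emph{model polytope}. The vertices of this polytope are the sufficient statistics that are the unique most probable one for some choice of parameters. We write $f_0$ for their number.

The main theorem of \cite{HMY} says that, for Model (d) and $S=3$, the number $f_0$ is bounded independently of $T$. For the same case, Haws, Mart\'in del Campo, Takemura and Yoshida \cite{HMTY} later described the $24$ facets for $T\ge5$ and proved normality, and Nor\'en \cite{Noren} proved that the Markov degree is two. For general $S$, the best vertex bound we know of comes from earlier work of Kuo on Viterbi sequences. In the proof of \cite[Theorem 3.5]{Kuo} he bounds their number, for large $T$, by
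\[
\sum_{p=1}^S S^{Sp+S-2p+1}\frac{S!}{(S-p)!\,p}=S^{(1+o(1))S^2},
\]
and he notes that the argument applies to all vertices. He also proves that the number of vertices is eventually periodic in $T$. In the other direction, words that run repeatedly around a cycle through all the states give $(S-1)!$ vertices.

We close this gap up to a polynomial factor. All logarithms are to base two. Let $\mu\approx3.1479$ be the real root of $\mu^3-4\mu^2+3\mu-1$, and put
\[
\Phi(S)=S!\,\mu^S\,S^{\log\log S}.
\]

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $S\ge3$, and let $P$ be the polytope of any of the Models {\rm(a)--(d)}. Then
\begin{enumerate}[\rm(1)]
\item $f_0(P)\le S^{C}\,\Phi(S)$ for every $T\ge2$;
\item $f_0(P)\ge S^{-C}\,\Phi(S)$ for every $T\ge 2S$.
\end{enumerate}
\end{thm}

The factor $S!$ comes from labelling the states. The factor $\mu^S$ counts the ways in which a path leading to a cycle can overlap a path leading back from it. The last factor counts the positions of about $\log\log S$ further cycles, of lengths $2,4,8,\dots$, which adjust the length of the word. The main work is to show that other configurations contribute at most a polynomial factor more. The theorem concerns the growth in $S$. We do not optimize $C$, and we claim no numerical improvement for $S=3$.

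Several ingredients have precedents. Exchanging closed subwalks of equal length is the basic step in \cite[Lemma 3.1]{Kuo} and in \cite[Section 5]{HMY}. The pigeonhole argument on subset sums is that of Eisenbrand and Shmonin \cite{ES}, and the greedy packing of cycles goes back to Erd\H os and P\'osa \cite{EP}. Spanning trees containing all edges at many nodes are used, in a related way, by Khuller, Bhatia and Pless \cite{KBP}. Two paths that meet in reverse order appear in the work of Feldman and Ruhl \cite{FR} on Steiner networks. Amarilli, Groz and Wein \cite{AGW} use the same pattern, with a logarithmic bound on the number of segments, for edge-minimum walks of given length modulo an integer.

Section \ref{sec:notation} fixes the notation. In Section \ref{sec:skeleton} we decompose a state graph into a frame and some chains. In Section \ref{sec:rigid} we show that this decomposition is very restricted for a vertex. Theorem \ref{thm:main} is proved in Section \ref{sec:polytope}. In Section \ref{sec:viterbi} we obtain the same two bounds for Viterbi sequences, where the parameters must be probabilities. Section \ref{sec:open} lists open problems.

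\section{Notation}\label{sec:notation}

Constants implied by $O(\cdot)$ are absolute. We put $\rho=1/\mu$, so that
\begin{equation}\label{eq:rho}
\rho=(1-\rho)^3,\qquad 0<\rho<0.32.
\end{equation}

\subsection{Design matrices and polytopes}
For a word $\w=s_1\cdots s_T$, let $x(\w)\in\N^{[S]\times[S]}$ be the vector whose entry $ij$ counts the transitions from $i$ to $j$. The column of the design matrix $\A b$ indexed by $\w$ is $x(\w)$. The column of $\A a$ is $(\mathbf e_{s_1},x(\w))$, where $\mathbf e_i$ is a unit vector. The matrices $\A d$ and $\A c$ are obtained from $\A b$ and $\A a$ by keeping only the words without self-loops. The model polytopes are $\Poly a,\dots,\Poly d$.

The polytopes $\Poly d$ and $\Poly c$ are the faces of $\Poly b$ and $\Poly a$ on which all $x_{ii}$ vanish. Forgetting the initial state projects $\Poly a$ onto $\Poly b$ and $\Poly c$ onto $\Poly d$. Hence each of the four polytopes $P$ satisfies
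\begin{equation}\label{eq:sandwich}
f_0(\Poly d)\le f_0(P)\le f_0(\Poly a).
\end{equation}

\subsection{State Graph}
The \emph{state graph} $G(x)$ of $x\in\N^{[S]\times[S]}$ has a directed edge $e=ij$ of \emph{weight} $x_e$ whenever $x_e>0$. Its nodes are the states that lie on these edges. The words \emph{connected}, \emph{tree}, \emph{cycle} and \emph{parallel} ignore directions unless we say otherwise. Thus a loop is a cycle, and so is a pair of parallel edges. A loop adds two to the degree of its node. The \emph{cycle rank} $\rk\Gamma$ of a multigraph $\Gamma$ is its number of edges, minus its number of nodes, plus its number of components.

For a real vector $z$ indexed by $[S]\times[S]$, put
\[
\ell(z)=\sum_e z_e,\qquad(\partial z)_i=\sum_j z_{ij}-\sum_jz_{ji}.
\]
We call $z$ a \emph{circulation} if $\partial z=0$. Traversing a cycle in either direction gives a circulation with entries $0,\pm1$, its \emph{signed indicator}. By Euler's theorem, a nonzero $x\in\N^{[S]\times[S]}$ equals $x(\w)$ for a word $\w$ from $s$ to $t$ if and only if $\partial x=\mathbf e_s-\mathbf e_t$ and $G(x)$ is connected and contains $s$.

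\begin{defn}
Fix $S$ and $T$. A \emph{walk} is a triple $(x,s,t)$ such that $x=x(\w)$ for a word $\w$ of length $T$ from $s$ to $t$. It is \emph{rigid} if there is no $z\ne0$ for which both $(x+z,s,t)$ and $(x-z,s,t)$ are walks.
\end{defn}

A vertex $(\mathbf e_s,x)$ of $\Poly a$ is not the midpoint of two other columns, so it comes from a rigid walk. Thus $f_0(\Poly a)$ is at most the number of rigid walks. To contradict rigidity, it suffices to find a nonzero integer circulation $z$ with $\ell(z)=0$ such that both vectors $x\pm z$ are nonnegative and have connected state graphs containing $s$.

\section{Skeleton and Frame}\label{sec:skeleton}

Fix a walk $(x,s,t)$ and write $G=G(x)$. An edge is \emph{thin} if its weight is one and \emph{thick} otherwise. A state of $G$ is \emph{plain} if it is visited exactly once and is neither $s$ nor $t$. A plain state lies on exactly two edges, both thin.

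A \emph{cluster} is a component of the graph formed by the non-plain states and the thick edges. It is \emph{terminal} if it contains $s$ or $t$. Choose a spanning tree in each cluster, and let $F_0$ be the union of these trees.

The edges outside $F_0$ split into \emph{strands}. These are directed paths, possibly closed, whose interior states are plain and whose ends are not. A strand either consists of thin edges or is one thick edge inside a cluster. A circulation supported on $G$ is constant along each strand.

The \emph{skeleton} $H$ is the connected multigraph whose nodes are the clusters and whose edges are the strands.

\begin{lem}\label{lem:cluster}
\begin{enumerate}[\rm(1)]
\item If a set of clusters separates $s$ from $t$, an odd number of strands join it to its complement. Otherwise as many strands enter it as leave it.
\item Every non-terminal cluster has even degree at least $4$ in $H$.
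\item A non-terminal cluster of degree $4$ with no loop in $H$ is a directed path with edges of weight $2$, or a single state. Both entering strands end at its first state, and both leaving strands start at its last state.
\end{enumerate}
\end{lem}

\begin{proof}
Strands between distinct clusters are thin, so (1) follows from $\partial x=\mathbf e_s-\mathbf e_t$. In particular, a non-terminal cluster has even degree, and at least one strand enters it from another cluster. So if it has a loop, its degree is at least $4$.

Suppose it has no loop. Then it is a tree. Deleting one of its edges $e$ splits it into two parts. The weight $x_e\ge2$ equals the number of strands entering the part that contains the tail of $e$, minus the number leaving that part. If only one strand entered the cluster, the cluster would have no edge and would be a plain state. This proves (2).

If two strands enter, then every edge has weight $2$, with both entering strands on its tail side and both leaving strands on its head side. Applying this to the edges at the leaves of the tree gives (3).
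\end{proof}

A \emph{bead} is a pair of parallel strands, not loops, whose deletion disconnects $H$. By Lemma \ref{lem:cluster}(1), its two strands have opposite directions, and $s$ and $t$ lie on the same side of it. The components of $H$ that remain after all beads are deleted are the \emph{pieces}. The pieces and the beads are the nodes and edges of a tree $\cT$. We root $\cT$ at the piece containing $s$ and $t$, and \emph{below} means farther from the root along a branch. Two objects are \emph{incomparable} if they are distinct and neither is below the other. Each bead has a \emph{descending} and an \emph{ascending} strand.

A \emph{link} is a non-root piece that consists of a single cluster without loops and meets exactly two beads. Its shape is given by Lemma \ref{lem:cluster}(3). All other pieces are \emph{core pieces}, and their clusters and strands form a subgraph of $G$, the \emph{core}. A \emph{chain} is a path in $\cT$ that joins two core pieces and has only links in its interior. The core pieces and the chains form a rooted tree $\cT_0$.

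A link, together with the edges and plain states of the bead just below it, is a \emph{unit}. A chain consists of its top bead followed by a possibly empty sequence of units. The \emph{type} of a unit is the triple $\tau=(d,a,b)$, where $d\ge1$ is the number of states of the link, and $a,b\ge0$ are the numbers of plain states on the descending and ascending strands. The unit has $|\tau|=d+a+b$ states, and we call this its \emph{size}. Its edges have total weight $2d+a+b\le2|\tau|$. Summing over all types, \eqref{eq:rho} gives
\begin{equation}\label{eq:units}
\sum_\tau\rho^{|\tau|}=\frac{\rho}{(1-\rho)^3}=1,\qquad
\sum_\tau(2\rho)^{|\tau|}=\frac{2\rho}{(1-2\rho)^3}<16.
\end{equation}

\begin{defn}
The \emph{frame} $K$ is the weighted directed graph obtained from $G$ by deleting all units and reconnecting each chain as follows. The descending strand of its top bead now ends where the descending strand of its bottom bead ended. The ascending strand of its top bead now starts where the ascending strand of its bottom bead started. We write $m$ for the number of states of $K$ plus the number of its edges.
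\end{defn}

The frame contains the core, its weights have boundary $\mathbf e_s-\mathbf e_t$, and $m\ge2$. By Lemma \ref{lem:cluster}(3), we can recover $x$ up to the names of the states from three things: the frame, the position in it of the top bead of each chain, and the sequence of types in each chain.

\begin{ex}
Let $\w=12345656534728$. The only plain state is $7$, and the clusters are $\{1\}$, $\{2\}$, $\{3,4\}$, $\{5,6\}$ and $\{8\}$. The beads are $\{23,\,472\}$ and $\{45,\,53\}$, and $\{3,4\}$ is a link. There is one chain, with one unit, of type $(2,0,0)$. The frame is the state graph of $1256565728$.
\end{ex}

\section{Rigid Walks}\label{sec:rigid}

Throughout this section $(x,s,t)$ is rigid. We first show that the frame is simple in terms of its own size $m$. None of the bounds involves $S$ or $T$.

\subsection{The shape of the frame}
For a spanning tree $F$ of $H$, let $G_F$ be the subgraph of $G$ formed by $F_0$ and the strands not in $F$. The tree $F$ contains one strand of every bead, and links are trees. Hence every cycle of $G_F$ lies in the core. Every cycle of $H-F$ lifts through $F_0$ to a cycle of $G_F$, and $\rk G_F=\rk(H-F)$.

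\begin{lem}\label{lem:disjoint}
For every spanning tree $F$ of $H$, the graph $G_F$ has at most $\log m$ pairwise edge-disjoint cycles.
\end{lem}

\begin{proof}
Let $z_1,\dots,z_k$ be signed indicators of such cycles, with signs chosen so that $\ell(z_i)\ge0$. The cycles lie in the core, so $\sum_i\ell(z_i)\le m-1$. If $2^k>m$, two different subsets of the $z_i$ have the same total value of $\ell$. The difference of their sums is a nonzero circulation $z$ with entries $0,\pm1$ and $\ell(z)=0$.

Both vectors $x\pm z$ are nonnegative. They are positive on $F_0$, whose edges are thick, and on the strands of $F$. These edges connect all non-plain states, and every other strand either survives entirely or disappears entirely. So both state graphs are connected and contain $s$, contradicting rigidity.
\end{proof}

\begin{lem}\label{lem:pieces}
\begin{enumerate}[\rm(1)]
\item At most $\log m$ non-root core pieces meet at most two beads.
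\item The number $q$ of chains is at most $2\log m$.
\item For every spanning tree $F$ of $H$ we have $\rk(H-F)\le r$, where $r=(2\log m+2)\log m$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We claim that each such piece has a spanning tree whose complement in the piece contains a cycle. This is clear if the piece has a loop. If it has two parallel strands, they do not form a bead, so some spanning tree of the piece avoids both.

Otherwise the piece is a simple graph, say on $v$ clusters. If $v=1$, then Lemma \ref{lem:cluster}(2) would make it a link, so $v\ge2$. By the same lemma it has at least $(4v-4)/2=2v-2$ strands. Take a spanning tree containing all the strands of the piece at one cluster. Its complement has at least $v-1$ strands on the other $v-1$ clusters, and so contains a cycle. This proves the claim.

Extend all these trees to one spanning tree $F$ of $H$. The cycles found in different pieces lift to disjoint cycles of $G_F$, and Lemma \ref{lem:disjoint} applies.

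(2) The number $q$ equals the number of non-root nodes of $\cT_0$. By (1), at most $\log m$ of them have at most one child. Those with more children are no more numerous than the leaves.

(3) Consider a multigraph on at most $m$ nodes that contains a cycle. Repeatedly delete nodes of degree at most one and suppress loopless nodes of degree two. The result has a loop or has minimum degree at least three, so breadth-first search finds a cycle in it with at most $2\log m+2$ edges. Deleting the edges of the corresponding cycle of the original multigraph lowers the cycle rank by at most $2\log m+2$.

Apply this repeatedly to the part of $G_F$ in the core. We obtain at least $\rk(H-F)/(2\log m+2)$ edge-disjoint cycles, and Lemma \ref{lem:disjoint} gives the bound.
\end{proof}

\begin{lem}\label{lem:strands}
The frame has $O(\sqrt m)$ strands.
\end{lem}

\begin{proof}
We show that the clusters of the core have total degree $O(\sqrt m)$ in $H$. Note that $r=O(\sqrt m)$.

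Let $\kappa(F)$ be the number of components of $H-F$. Then
\[
\rk(H-F)=|E(H)|-2|V(H)|+1+\kappa(F).
\]
Let $\Delta$ be the sum of $\deg v$ over the terminal clusters and of $\deg v-4$ over the others. Its terms are nonnegative, and $\Delta\le2|E(H)|-4|V(H)|+8$. By Lemma \ref{lem:pieces}(3),
\begin{equation}\label{eq:kappa}
\Delta/2+\kappa(F)\le r+3\qquad\text{for every spanning tree }F.
\end{equation}
Call a cluster \emph{irregular} if it is terminal or has degree greater than $4$. By \eqref{eq:kappa}, the number of irregular clusters and their total degree are $O(r)$. All other clusters have degree $4$, so it remains to count those in the core.

We may disregard the $O(r)$ neighbours of irregular clusters. We may also disregard the clusters that carry a loop, of which there are at most $r$, and the at most $2q$ core clusters that meet a bead. Every remaining core cluster has degree $4$, and so do its neighbours. It is of one of two kinds.

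\emph{Clusters with four distinct neighbours.} Choose a maximal family of these whose closed neighbourhoods are pairwise disjoint. The strands at the chosen clusters form disjoint stars, which extend to a spanning tree $F$. Each chosen cluster is isolated in $H-F$, so there are at most $r+3$ of them by \eqref{eq:kappa}. By maximality there are at most $25(r+3)$ clusters of this kind.

\emph{Clusters on a pair of parallel strands that is not a bead.} Choose a maximal family of such pairs in which no two pairs share a cluster, and let $k$ be its size. By maximality there are $O(k)$ clusters of this kind. Close the $i$th pair to a cycle of $G$ by paths in $F_0$. Let $z_i$ be the signed indicator of this cycle, chosen to be $+1$ on at least one of the two strands. These cycles are disjoint and lie in the core, so $\sum_i|\ell(z_i)|\le m$.

For $i\ne j$, the vector $x+z_i-z_j$ is nonnegative. It is positive on $F_0$, on at least one strand of the $i$th pair, and on all strands outside the two pairs. Deleting the $j$th pair does not disconnect $H$, so the state graph of this vector is connected and contains $s$. The same holds with $i$ and $j$ exchanged. Rigidity therefore forces $\ell(z_i)\ne\ell(z_j)$. The absolute values of $k$ distinct integers add up to at least $(k^2-1)/4$, so $k=O(\sqrt m)$.
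\end{proof}

\subsection{The weights}
Call an edge \emph{large} if its weight exceeds $2m$. Large edges lie inside clusters of the core. The \emph{truncated weight} of an edge $e$ is $\min(x_e,2m+1)$.

\begin{lem}\label{lem:large}
\begin{enumerate}[\rm(1)]
\item The large edges contain at most one cycle.
\item A rigid walk is determined by $T$, $m$, $s$, $t$ and its truncated weights.
\item Every edge that is not on a cycle of large edges has weight at most $2m^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z$ be a nonzero integer circulation on the large edges with entries of absolute value at most $2m$. Then $x\pm z$ are nonnegative with the same support as $x$, so $\ell(z)\ne0$. In particular, the signed indicator of a cycle of large edges has $\ell\ne0$. If $z_1,z_2$ were signed indicators of two different such cycles, then $z=\ell(z_2)z_1-\ell(z_1)z_2$ would give a contradiction. This proves (1).

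It follows that the only circulation on the large edges with $\ell=0$ is zero. The difference of two rigid walks with the same data in (2) is such a circulation, which proves (2).

For (3), let $e$ be a large edge on no cycle of large edges. Let $X$ be the set of states of $K$ that can be reached from the head of $e$ along directed paths of large edges. Then $e$ enters $X$, and no large edge leaves $X$. In $K$, the weight entering $X$ exceeds the weight leaving it by at most one. Hence $x_e\le 2m(m-1)+1\le2m^2$.
\end{proof}

The \emph{pattern} of the walk is the isomorphism class of its frame, with the truncated weights, and with $s$, $t$ and the two strands of each top bead marked. We number the chains in an arbitrary way and regard the numbering as part of the pattern.

\begin{proposition}\label{prop:patterns}
For a given $m$, the rigid walks, over all $S$ and $T$, have at most $2^{O(\sqrt m\log m)}$ patterns. Each of their frames has at least $m/2-O(\sqrt m)$ states.
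\end{proposition}

\begin{proof}
Call a state of $K$ \emph{essential} if it is $s$ or $t$, is an end of a strand, or lies on at least three edges of $F_0$. Every other state has exactly one entering and one leaving edge, and these have equal weights. In particular, each leaf of $F_0$ in $K$ is $s$, $t$ or an end of a strand. By Lemma \ref{lem:strands} there are $O(\sqrt m)$ essential states.

They cut $K$ into directed paths of constant weight. These are the strands and, since $F_0$ is a forest, $O(\sqrt m)$ further paths. To specify the pattern, we give the ends, the number of edges and the truncated weight of each path, and we give the marks. This amounts to $O(\sqrt m)$ integers of size $O(m)$.

The number of edges of $K$ exceeds its number of states by at most the number of paths. This gives the second assertion.
\end{proof}

\subsection{The chains}
In the final count, a chain whose number of units is unrestricted contributes a factor $S$. The next result allows only $\log m+O(1)$ such chains. The coefficient $1$ of $\log m$ is what makes the upper bound match the lower bound.

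\begin{proposition}\label{prop:highlow}
The units can be classified as \emph{high} or \emph{low} so that the following hold.
\begin{enumerate}[\rm(1)]
\item In each chain, the high units precede the low units.
\item At most $\log m+40$ chains contain a high unit.
\item If the number $N$ of low units is at least $4m^3+42$, then their total size is at least $5N$.
\end{enumerate}
\end{proposition}

\begin{proof}
We identify each unit with its link. For a link $D$, let $z_D$ be the vector that equals $1$ on the edges of the path $D$, equals $x$ on all edges below $D$ (including the bead just below $D$), and vanishes elsewhere. By Lemma \ref{lem:cluster}(3) it is a circulation. Put $\lambda(D)=\ell(z_D)$, which is a positive integer.

The function $\lambda$ is injective. Indeed, if $D'$ is below $D$, then $\lambda(D')<\lambda(D)$. If $D$ and $D'$ are incomparable, then $x+z_D-z_{D'}$ is nonnegative, and its state graph is $G$ with everything below $D'$ removed. This graph is connected and contains $s$. The same holds with $D$ and $D'$ exchanged, so rigidity gives $\lambda(D)\ne\lambda(D')$.

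If there are no $21$ pairwise incomparable links, declare every link high. Otherwise let $\theta$ be the largest integer for which there are pairwise incomparable links $D_1,\dots,D_{21}$ with $\lambda(D_i)\ge\theta$. By moving each $D_i$ down if necessary, we may assume that every link below $D_i$ has $\lambda<\theta$. Declare a link low if it has $\lambda\le\theta$ or is one of the $D_i$, and high otherwise. Every link below a low link is low, which gives (1). In both cases, no $21$ high links are pairwise incomparable.

For (2), let $\cU$ be the smallest subtree of $\cT_0$ that contains the root and every chain with a high link. We bound its number of edges, which is its number of non-root nodes. At most $20$ of these nodes have no child in $\cU$, and hence at most $20$ have two or more.

Now consider a non-root node with exactly one child in $\cU$. If it has no other child in $\cT_0$, assign to it the node itself. Otherwise assign to it a leaf of $\cT_0$ at or below one of its children outside $\cU$. This assignment is injective, and its values are non-root core pieces that meet at most two beads. By Lemma \ref{lem:pieces}(1) there are at most $\log m$ such nodes. This proves (2).

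For (3), suppose that $N\ge4m^3+42$, so that the $D_i$ are defined. Since $\lambda$ is injective, $N\le\theta+21$, and therefore $\theta-2m^3\ge N/2$. Let $M_i$ be the total size of the units at or below $D_i$. All these units are low, and the sets of units for different $i$ are disjoint.

A cycle of large edges lies in one cluster, and so below at most one $D_i$. For each of at least $20$ remaining indices, Lemma \ref{lem:large}(3) bounds the total weight of the frame edges below $D_i$ by $2m^3$. The weight of a unit is at most twice its size, so
\[
\theta\le\lambda(D_i)\le 2M_i+2m^3.
\]
Thus $M_i\ge N/4$ for at least $20$ indices, and (3) follows.
\end{proof}

\section{Polytope Structure}\label{sec:polytope}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
For $S\ge3$ and $T\ge2$, the number of rigid walks is $O(S^{41}\Phi(S))$.
\end{proposition}

\begin{proof}
The \emph{code} of a rigid walk consists of its pattern and, for each chain, the sequence of types of its high units and the sequence of types of its low units. The code determines $m$. It also determines the state graph, with $s$, $t$ and the truncated weights, up to the names of the states. By Lemma \ref{lem:large}(2), each code belongs to at most $S!$ rigid walks.

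The number $v$ of states used by a code is the number of states of the frame plus the total size of the units. Since $v\le S$, we have $1\le\mu^S\rho^v$. The number of rigid walks is therefore at most
\begin{equation}\label{eq:codes}
S!\,\mu^S\sum_{\text{codes}}\rho^{v}.
\end{equation}
Fix a pattern of size $m$ with $q\le2\log m$ chains. We bound the contributions of the high and the low units separately.

There are at most $2^q$ choices for the set of chains with a high unit. Each of these chains has between $1$ and $S$ high units. Once these numbers are fixed, the sum of $\rho^{\text{total size}}$ over all types is $1$, by \eqref{eq:units}. By Proposition \ref{prop:highlow}(2), the high units contribute a factor of at most
\[
2^qS^{\log m+40}=2^q\,S^{40}\,m^{\log S}.
\]

Let the chains have $N_1,\dots,N_q$ low units, and put $N=\sum_jN_j$. The sum of $\rho^{\text{total size}}$ over their types is again at most $1$. If $N\ge4m^3+42$, only total sizes of at least $5N$ occur, by Proposition \ref{prop:highlow}(3). In that case \eqref{eq:units} bounds the sum by
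\[
2^{-5N}\Big(\sum_\tau(2\rho)^{|\tau|}\Big)^N\le2^{-N}.
\]
Summing over $N_1,\dots,N_q$, the low units contribute a factor of at most
\[
(4m^3+42)^q+2^q=2^{O(\log^2m)}.
\]

We now sum over the patterns, using Proposition \ref{prop:patterns} and $\rho<1/3<e^{-1}$:
\[
\sum_{\text{codes}}\rho^v\le S^{40}\sum_{m\ge2}\rho^{m/2}\,2^{O(\sqrt m\log m)}\,m^{\log S}
=O\Big(S^{40}\sum_{m\ge2}e^{-m/2}m^{\log S}\Big).
\]
With $a=\log S$ we have, for every $m$,
\[
e^{-m/4}m^a\le(4a/e)^a\le(2a)^a=S^{1+\log\log S}.
\]
So the last sum is $O(S^{1+\log\log S})$, and \eqref{eq:codes} gives the result.
\end{proof}

\subsection{The lower bound}\label{sec:lower}
Let $S$ be sufficiently large and let $T\ge2S$. Put
\[
k=\lfloor\log\log S\rfloor,\qquad p=2^{k+1}\le2\log S,\qquad n=S-3p-k-5.
\]
We set aside four fixed \emph{spare} states, which will be needed only in Section \ref{sec:viterbi}.

A \emph{block} is a triple $(D,A,B)$ of words with $D$ nonempty. Its type is $(|D|,|A|,|B|)$, and its size is $|D|+|A|+|B|$. Take blocks $(D_j,A_j,B_j)$ for $j=1,\dots,N$ and states $s,u,t',t$, with all letters distinct, and form the word
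\[
\w_0=s\;A_1D_1\cdots A_ND_N\;u\;D_NB_N\cdots D_1B_1\;t'\,t.
\]
We use sequences of blocks of the following form.
\begin{itemize}
\item The first block has type $(d,p-d,0)$, where $1\le d\le p$ is chosen below.
\item It is followed by $k+1$ possibly empty \emph{runs} of blocks of arbitrary types. The blocks in the runs have total size $n$.
\item Consecutive runs are separated by one \emph{special} block of type $(1,1,0)$.
\end{itemize}
For $1\le i\le k$, let $u_i$ be the only letter of the word $A$ of the $i$th special block, and let $u_{k+1}=u$. At each $u_i$ attach a directed cycle $Z_i$ of length $2^i$ whose other states are new. Let $z_i$ be its indicator vector. The construction uses $3+(2p-2)+k+p+n=S-4$ states, which we take to be the non-spare states. Put
\begin{equation}\label{eq:x}
x=x(\w_0)+z_1+\dots+z_k+\nu z_{k+1}.
\end{equation}

Increasing $d$ by one increases $\ell(x(\w_0))$ by one. Hence there is exactly one $d\in\{1,\dots,p\}$ for which $\ell(x)=T-1$ has an integer solution $\nu$, and we choose this $d$ and $\nu$. With $1$ in place of $\nu$, \eqref{eq:x} describes a word that visits each state at most twice, and so has length less than $T$. Therefore $\nu\ge1$, and $x$ is a column of $\A d$.

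Let $Y$ be the set of vectors $x(\w)$, where $\w$ ranges over the words of length $T$ from $s$ to $t$ that use only edges of $G(x)$. Choose an edge $h_i$ of each cycle $Z_i$.

\begin{lem}\label{lem:lex}
\begin{enumerate}[\rm(1)]
\item The graph $G(x)$ has exactly one directed path from $s$ to $u$ and exactly one from $u$ to $t$. They are the parts of $\w_0$ before and after $u$.
\item The vector $x$ is the unique $y\in Y$ that maximizes $(y_{h_{k+1}},\dots,y_{h_1})$ lexicographically.
\item The vector $x$ is a vertex of $\Poly d$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) A directed path repeats no state, so a path between states of $\w_0$ uses no edge of any $Z_i$. Without these edges, the only states with two leaving edges are the last states of the $D_j$.

Suppose that a path from $s$ follows the first part of $\w_0$ and turns into $B_j$ at the end of $D_j$. It is then forced to the first state of $D_{j-1}$, which it has already visited, or to $t$, where it stops. Suppose that a path from $u$ follows the second part of $\w_0$ and turns forward at the end of $D_j$. It is then forced to the first state of $D_{j+1}$ or to $u$, which it has already visited. This proves (1).

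(2) Every $y\in Y$ is constant on $Z_i$, say equal to $n_i$. Suppose that $(n_{k+1},\dots,n_1)$ is lexicographically at least $(\nu,1,\dots,1)$. Then $n_{k+1}\ge1$, so a word with count vector $y$ passes through $u$. Cutting the word at a visit to $u$ and using (1), we get $y\ge x(\w_0)+\sum_in_iz_i$. Since $\ell(y)=\ell(x)$,
\[
\sum_{i=1}^{k+1}n_i2^i\le\nu2^{k+1}+\sum_{i=1}^k2^i.
\]
As $\sum_{j<i}2^j<2^i$, descending induction gives $n_{k+1}=\nu$ and $n_k=\dots=n_1=1$. Hence $y\ge x$, and so $y=x$.

(3) Consider the face of $\Poly d$ on which all coordinates outside $G(x)$ vanish. In $G(x)$ no edge enters $s$ and none leaves $t$. So on this face the edge leaving $s$ and the edge $t't$ have coordinates at most $1$. Setting both equal to $1$ gives the face $\conv Y$. By (2), maximizing $k+1$ coordinates in turn over this face leaves only $x$.
\end{proof}

\begin{proposition}\label{prop:lower}
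For $S$ sufficiently large and $T\ge2S$, the construction gives at least $S^{-O(1)}\Phi(S)$ distinct vectors $x$.
\end{proposition}

\begin{proof}
Let $g_j$ be the number of sequences of types of total size $j$. Then
\[
\sum_{j\ge0}g_j\xi^j=\Big(1-\frac{\xi}{(1-\xi)^3}\Big)^{-1}=\frac{(1-\xi)^3}{(1-\xi)^3-\xi}.
\]
The denominator has the simple root $\rho$ and two complex roots of modulus $\rho^{-1/2}>1$. Since every $g_j$ is positive, there is a constant $0<c\le1$ with $g_j\ge c\mu^j$ for all $j\ge0$. The number of choices for the types in the $k+1$ runs is therefore at least
\[
\binom{n+k}{k}c^{k+1}\mu^n\ge\Big(\frac{S}{2k}\Big)^kc^{k+1}\mu^n\ge\mu^S\,S^{\log\log S-O(1)}.
\]
Here we used $n\ge S/2$, $n=S-O(\log S)$ and $k\log k=O(\log S)$. For each choice there are $(S-4)!$ ways to name the states.

It remains to check that $x$ and $u$ determine all these choices. The vector $x$ determines $s$ and $t$, and then Lemma \ref{lem:lex}(1) determines $\w_0$. The words $D_j$ are the components, other than $u$, of the intersection of the two paths in that lemma. The words $A_j$ and $B_j$ fill the gaps between them, apart from the letters $s,t',t$. The remaining edges form the cycles $Z_i$, which identify the special blocks. Thus each $x$ arises at most $S$ times.
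\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (1) follows from Proposition \ref{prop:upper} and \eqref{eq:sandwich}, because every vertex of $\Poly a$ comes from a rigid walk. For large $S$, part (2) follows from Lemma \ref{lem:lex}(3), Proposition \ref{prop:lower} and \eqref{eq:sandwich}. For the finitely many remaining values of $S$ we use $f_0\ge1$ and enlarge $C$.
\end{proof}

\begin{rem}
Part (2) needs some lower bound on $T$. There are only $S^T$ words, and $\mu>e$, so the inequality fails for $T\le S$ when $S$ is large.
\end{rem}

\section{Viterbi Sequences}\label{sec:viterbi}

Now require $(\gamma_i)$ and every row of $(\beta_{ij})$ to be probability vectors. Let $V(S,T)$ be the number of columns of $\A a$ whose words are the only most probable words of length $T$ for all Markov chains in some nonempty open set. These columns are the \emph{Viterbi sequences} of \cite{Kuo}, counted up to the order of their transitions. Kuo showed that some vertices are not of this kind. The restriction costs at most a polynomial factor when $T\ge2S$.

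\begin{cor}\label{cor:viterbi}
There is an absolute constant $C$ such that, for all $S\ge3$, we have $V(S,T)\le S^C\Phi(S)$ for $T\ge2$, and $V(S,T)\ge S^{-C}\Phi(S)$ for $T\ge2S$.
\end{cor}

\begin{proof}
A nonempty open set contains a chain with positive parameters. For such a chain, $\log p(\w)$ is a linear function of the column of $\w$. So every Viterbi sequence is a vertex of $\Poly a$, and the upper bound follows.

A constant word gives $V(S,T)\ge1$, so for the lower bound we may assume that $S$ is large. By Proposition \ref{prop:lower}, it suffices to show that $(\mathbf e_s,x)$ is a Viterbi sequence for each $x$ in \eqref{eq:x}.

Start the chain at $s$ with probability one. Give the edge $t't$ probability $1/2$, and give every other edge of $G(x)$ probability $1/3$. At most two edges of $G(x)$ leave any state, and only one leaves $t'$, so every row has positive mass left over. In each row, including those of the spare states, divide this mass equally among the four spare states. All these new transitions have probability at most $1/4$.

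A word of positive probability uses $t't$ at most once. Hence every word of length $T$ has probability at most $\frac12\,3^{-(T-2)}$. Equality holds exactly for the words from $s$ to $t$ in $G(x)$, that is, for those that give the set $Y$.

Now multiply the probability of $h_i$ by $\exp(\varepsilon^{k+2-i})$ for $1\le i\le k+1$, and readjust the transitions to the spare states. By Lemma \ref{lem:lex}(2), for small $\varepsilon>0$ the most probable words are exactly those with column $(\mathbf e_s,x)$. This is a finite set of strict inequalities between continuous functions, so it persists on an open set of chains.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

For $S\ge3$ and $T\ge2S$, the four model polytopes have the same number of vertices up to a factor polynomial in $S$, and this common order does not depend on $T$. Three questions remain.

\begin{enumerate}
\item What is the polynomial factor in Theorem \ref{thm:main}? Our construction involves $\lfloor\log\log S\rfloor$, which suggests that its exponent may oscillate with $S$.
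\item Does the estimate of Theorem \ref{thm:main}(2) hold for $T\ge\alpha S$ with some constant $\alpha<2$, and what is the infimum of such $\alpha$?
\item How does the number of facets grow with $S$? The polytopes have dimension $O(S^2)$, so Theorem \ref{thm:main}(1) bounds it by $2^{O(S^3\log S)}$ for all $T\ge2$. We have no matching lower bound.
\end{enumerate}

\end{document}
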